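# The solution path of penalized likelihood segmentation of multiple sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** An alignment of $n$ sequences of length $m$ can be cut into independent blocks by maximizing a penalized likelihood, and the result depends on the constant $c$ that multiplies the penalty. We ask how many different segmentations appear as $c$ varies. For a penalty proportional to the number of blocks there are at most $m$. For the parameter-counting penalty of Castro and Leonardi we prove that the worst case is $m^{\Theta(\log m)}$, attained by binary alignments with at most $m$ sequences. The number is polynomial in $m$ for fixed $n$, but polylogarithmically many sequences can make it superpolynomial. With $c$ fixed, the estimator can visit $m^{\Omega(\log m)}$ segmentations as an i.i.d. sample grows. Under the exponential time hypothesis, $m^{\Theta(\log m)}$ is also the time needed to decide whether a given cut is chosen for some $c$ in a given range.

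## 1 Introduction

Alignments of DNA or protein sequences usually have too many columns to be modelled jointly. One remedy is to cut them into consecutive blocks that are treated as independent. Castro and Leonardi [2] estimate the cuts by maximizing the log-likelihood minus $c\log n$ times the number of free parameters. Their asymptotic theory allows any $c>0$, so the constant has to be chosen by other means. For an Ebola virus protein they try $c=10^{-7}$, $10^{-5}$ and $10^{-3}$, and compare the results with the secondary structure of the protein. The three segmentations have 7, 10 and 18 cuts, and no cut belongs to all three.

This suggests looking at all values of $c$ at once. We call the resulting list of segmentations the *solution path*, and we ask how long it can be. In change-point analysis the penalty is usually proportional to the number of blocks. The path then has at most $m$ pieces and is computed routinely [6]. Here a block of length $\ell$ over an alphabet $A$ has $|A|^\ell-1$ parameters. Segmentations with equally many blocks can carry different penalties, and that bound is lost.

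Our main result is that the path can contain $m^{\Omega(\log n)}$ segmentations whenever $n$ lies between a fixed power of $\log m$ and $m$. It never has more than $m^{1+\log m}$ pieces, so the worst case is $m^{\Theta(\log m)}$. The same phenomenon occurs for random samples with $c$ fixed and $n$ growing.

On the computational side, one value of $c$ is handled in polynomial time, but searching over $c$ takes time $m^{\Theta(\log m)}$ under a standard complexity assumption. The hierarchical algorithm of [2] has at most $m^3$ outputs, so it can miss almost the whole path however it is tuned.

We know of no earlier study of this path. Mairal and Yu [8] showed that the Lasso path can be exponentially long, and Sharma [11] studies the complexity of tuning the Lasso and other algorithms. The closest work concerns shortest paths in a graph with $V$ vertices whose edge costs are affine in a parameter. Gusfield [5] proved that there are $V^{O(\log V)}$ pieces, and we use his halving argument. Carstensen [1] gave matching examples, refined by Mulmuley and Shah [9] and by Gajjar and Radhakrishnan [4].

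Those examples choose the edge costs freely. In segmentation the slopes are dictated by the block lengths. The intercepts are empirical entropies, so they are monotone and submodular, and they are integer combinations of the logarithms of the primes up to $n$. Our main tool, Lemma 4.3, shows that a binary alignment can nevertheless imitate a general layered graph.

Section 2 gives the definitions and the bounds on the length of the path. Section 3 deals with its computation, Section 4 contains the proofs, and Section 5 discusses the scope of the results.

## 2 Penalized likelihood and its solution path

Logarithms are to base 2; the base does not affect the estimator. Let $\mathbf X$ be an alignment with $n\ge2$ rows and $m$ columns. Position $x$ lies between columns $x$ and $x+1$, and $(x,x']$ denotes the columns $x+1,\dots,x'$. A *segmentation* is a set $U\subset\{1,\dots,m-1\}$ of positions, called cuts, and $\mathcal B(U)$ is its set of blocks.

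Put $\phi(x)=x\log x$, with $\phi(0)=0$, and let $N(a_I)$ be the number of rows that read $a_I$ on the block $I$. The maximized log-likelihood of $I$ is
$$Q(I)=\sum_{a_I}\phi(N(a_I))-n\log n .$$
Thus $-Q(I)/n$ is the empirical entropy of the block. Given a penalizing function $p$, the estimator of [2] minimizes
$$F_c(U)=\sum_{I\in\mathcal B(U)}\big[-Q(I)+c\,p(I)\log n\big].$$

**Remark 2.1.** Our upper bounds hold for every $p$. Our lower bounds use a binary alphabet and $p(I)=2^{|I|}-1$. The alignments we construct have no constant column, so this is also the empirical penalty that [2] applies to the Ebola data.

**Definition 2.2.** A segmentation is *selected* at $c$ if it is the only minimizer of $F_c$. We write $\mathcal L(\mathbf X)$ for the number of linear pieces of the concave function $c\mapsto\min_UF_c(U)$ on $(0,\infty)$.

At most $\mathcal L(\mathbf X)$ segmentations are ever selected. Let $\pi(n)$ be the number of primes up to $n$.

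**Theorem 2.3.**

(a) *For every alignment and every penalizing function,*
$$\mathcal L(\mathbf X)\le\min\big\{m^{1+\log m},\ (2mn\log n+1)^{\pi(n)}\big\}.$$

(b) *There are absolute constants $\alpha,C>0$ with the following property. For all large $m$ and all $n$ with $(\log m)^C\le n\le m$, there are a binary alignment with $m$ columns and at most $n$ rows, and a number $c_0>0$, such that at least $m^{\alpha\log n}$ segmentations are selected as $c$ ranges over $[c_0,2c_0]$.*

**Remark 2.4.** The number $c_0$ must be very small. Comparison with the segmentation into single columns shows that a minimizer for a binary alignment satisfies
$$m\le\sum_Ip(I)\le m+\frac{mn}{c\log n}.$$
The sum is an integer, so there are at most $1+mn/(c_0\log n)$ pieces on $[c_0,\infty)$.

For a fixed constant, such as the BIC value $c=1/2$, a long path appears instead when the sample size varies.

**Theorem 2.5.** *There is an absolute constant $\alpha>0$ with the following property. Fix $c>0$. For all large $m$ there are a distribution on $\{0,1\}^m$ with at most $m$ atoms, distinct segmentations $U_1,\dots,U_M$ with $M\ge m^{\alpha\log m}$, and sample sizes $n_1,\dots,n_M$ such that, for an i.i.d. sequence of rows,*
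$$\mathbb P\big(U_i\text{ is selected from the first }n_i\text{ rows, for every }i\big)\to1\qquad(m\to\infty).$$

Both theorems are proved in Section 4.

## 3 Computation of the solution path

### 3.1 Dynamic programming algorithm

Let $f_{r,s}(c)$ be the minimum of the criterion over segmentations of $(r,s]$, with $f_{r,r}=0$. For $s-r\ge2$ put $h=\lfloor(r+s)/2\rfloor$. Exactly one block contains column $h+1$, so
$$f_{r,s}(c)=\min_{r\le x\le h<x'\le s}\Big\{f_{r,x}(c)-Q((x,x'])+c\,p((x,x'])\log n+f_{x',s}(c)\Big\}.\tag{3.1}$$
Storing each function as a list of lines, this recursion computes the whole path.

To tune $c$ against a known structure, one must at least be able to tell whether a known cut can be obtained. The *cut problem* is the following: given $\mathbf X$, a rational $c_0>0$ and a position $u$, decide whether $u$ belongs to a minimizer of $F_c$ for some $c\in[c_0,2c_0]$. We use the exponential time hypothesis (ETH) of [7] in the form that 3-SAT with $\tau$ variables cannot be solved in time $2^{o(\tau)}$.

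**Theorem 3.1.**

(a) *Given the numbers $Q(I)$ and $p(I)$, the path can be computed and the cut problem solved with $m^{O(\log m)}$ arithmetic operations.*

(b) *Under ETH, the cut problem cannot be solved in time $m^{o(\log m)}$, even for binary alignments with $n\le m$.*

Part (b) remains true if the $Q(I)$ are rounded to a sufficiently large multiple of $\log^2m$ binary places. Hence the two parts also match when bit operations are counted.

### 3.2 Hierarchical algorithm

The hierarchical algorithm of [2] compares leaving an interval whole with cutting it once. It takes the best option, with ties broken in a fixed order, and recurses on the parts.

**Theorem 3.2.** *As $c$ ranges over $(0,\infty)$, the hierarchical algorithm returns at most $m^3$ different segmentations.*

On the alignments of Theorem 2.3(b) it therefore finds only a vanishing fraction of the selected segmentations.

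## 4 Proofs

A *network* is a directed graph whose vertices are arranged in layers, with edges only from one layer to the next. The first layer is a single source and the last is a single sink. Paths run from source to sink, and we assume there is at least one. Edge $e$ costs $a_e+\lambda b_e$, where $a_e,b_e$ are integers and $\lambda\in[1,2]$. The cost of a path $\xi$ is $C_\lambda(\xi)$.

We first build a network whose cheapest path writes out $k$ digits of $\lambda-1$. The idea of placing a new choice between recursive copies, and passing it on through a running sum, comes from [1, 9]. We need a version with narrow layers and with shorter coefficients than those in [4, 9].

Let $B\ge16$ be a power of two, let $1\le k,L\le B$, and put $\omega_j=B^{6(k-j)}$. Take $L$ complete binary trees of height $k$, with leaves at height 0. Order the nodes tree by tree, with each node after its left subtree and before its right subtree.

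Give the internal nodes of each height alternating signs $\sigma_t=+1,-1,+1,\dots$. Put $\kappa_t=0$ at the roots. If $t$ has height $j$, left child $t'$ and right child $t''$, put
$$\kappa_{t''}=-2\sigma_tB\omega_j,\qquad \kappa_{t'}=B\kappa_t-\kappa_{t''}.$$
By induction from the roots, $|\kappa_t|\le3B\omega_{j+1}$ at height $j$.

Let $z$ assign a digit $z_t\in\{0,\dots,B-1\}$ to each internal node. Put $r_t=\sum_{s<t}\sigma_sz_s$, summing over internal nodes. Put $\zeta_t=-z_t$ at internal nodes and $\zeta_t=\lambda-1$ at leaves. Writing $j(t)$ for the height, define
$$C_\lambda(z)=\sum_{t\text{ internal}}\omega_{j(t)}(z_t^2+z_t)+\sum_t\kappa_tr_t\zeta_t .$$

The assignments with all $|r_t|\le B^3$ are the paths of a network. It has one layer for each node $t$, whose vertices are the values of $r_t$, followed by the sink. Its coefficients are at most $B^{6k}$ in absolute value.

Call a digit *admissible* if it is even and nonzero. For admissible $d=(d_1,\dots,d_k)$, let $z^d$ assign $d_j$ to every node of height $j$, and let
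$$J_d=\Big\{1+\sum_{j=1}^kd_jB^{-j}+yB^{-k}:\ \tfrac14\le y\le\tfrac34\Big\}.$$

**Lemma 4.1.**

(a) *Each $z^d$ is a path, and for $\lambda\in J_d$ every other path costs at least $1/B$ more.*

(b) *Let $B=2^k$ and $\lambda\in[1,2]$. If a path has only admissible digits and its cost is within $1/B$ of the minimum, then it equals $z^d$ for some $d$.*

*Proof.* Let $z,z'$ be assignments and $\delta_t=z_t-z'_t$. Write $r_t\zeta_t-r'_t\zeta'_t=r_t(\zeta_t-\zeta'_t)+(r_t-r'_t)\zeta'_t$ and exchange the order of summation. This gives
$$C_\lambda(z)-C_\lambda(z')=\sum_{t\text{ internal}}\delta_t\Big[\omega_{j(t)}(z_t+z'_t+1)-\kappa_tr_t+\sigma_t\sum_{s>t}\kappa_s\zeta'_s\Big].\tag{4.1}$$

Suppose that $z'$ equals $d_i$ at all nodes of height $i$, for each $1\le i<j$. Put $y_0=\lambda-1$ and $y_i=By_{i-1}-d_i$. Since $\kappa_{t'}+\kappa_{t''}=B\kappa_t$, induction on the height shows that the sum of $\kappa\zeta'$ over the subtree rooted at $s$ is $\kappa_sy_i$ if $s$ has height $i<j$. It is $\kappa_s(By_{j-1}-z'_s)$ if $s$ has height $j$.

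Apply this to the right subtree of a node $t$ of height $j$. The bracket in (4.1) becomes
$$\omega_j\,(z_t+z'_t+1-2By_{j-1}+e_t),\qquad \omega_je_t=-\kappa_tr_t+\sigma_t\sum_{s\in\mathcal R(t)}\kappa_s\zeta'_s,\tag{4.2}$$
where $\mathcal R(t)$ is the set of nodes that come after the subtree of $t$.

(a) The signs alternate, so $z^d$ has $0\le r_t\le kB$ and is a path. Take $z'=z^d$. For $\lambda\in J_d$ we have $y_k\in[\frac14,\frac34]$. The relation $y_{j-1}=(d_j+y_j)/B$ then gives $y_j\in[1/B,1-1/B]$ for all $j$.

The set $\mathcal R(t)$ consists of at most $k$ ancestors of $t$, their right subtrees, and later trees. The later trees contribute zero. For a path $z$ we get
$$|e_t|\le\frac{3B\,(B^3+k(B+1))}{B^6}\le\frac1{2B}.$$
The term of $t$ in (4.1) is $\omega_j\delta_t(\delta_t+1-2y_j+e_t)$. This is at least $3/(2B)$ whenever $\delta_t\ne0$.

(b) There are now at most $B^2$ internal nodes, so every assignment is a path. Let $z$ be as stated. Assume inductively that $z$ is constant at each height below $j$ and that $|y_{j-1}|\le2$.

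Let $t$ have height $j$, and obtain $z'$ by changing $z_t$ to $z_t\pm1$. Both changes are possible because $z_t$ is admissible. The set $\mathcal R(t)$ splits into subtrees of height $j$ and single nodes of greater height, at most $B^2$ items in all. Each contributes at most $9B^2\omega_{j+1}$ in absolute value. Hence $|e_t|\le12/B^2\le1/B$.

Since $C_\lambda(z)-C_\lambda(z')\le1/B$ and $\omega_j\ge1$, the two changes give
$$-1/B\le By_{j-1}-z_t\le1+1/B .$$
At most one even integer $z_t$ satisfies this. So $z$ is constant at height $j$, and $|y_j|\le2$. ∎

The next lemma produces very fine amounts of likelihood from small groups of rows. Finite differences are used in a similar way for sums of square roots in [10].

**Lemma 4.2.** *Let $k\ge1$ and let $G\ge(k+1)^2$ be a power of two. Every $a\in[-1,1]$ is within $G^{-k/2}$ of a sum $\tilde a$ of at most $12G2^k$ terms $\pm\phi(g)$, with integers $2\le g\le2G$. Moreover $|\tilde a|\le|a|$, and the terms can be ordered so that all partial sums are at most $2\phi(2G)$ in absolute value.*

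*Proof.* For $1\le j\le k$, let $\eta_j$ be the absolute value of the forward difference of order $j+1$ of $\phi$ at $G$. It is a sum of $2^{j+1}$ terms of the required form. By the mean value theorem, $\eta_j=(j-1)!/(x^j\ln2)$ for some $x\in[G,G+j+1]$. Hence
$$\frac{(j-1)!}{eG^j\ln2}\le\eta_j\le\frac{(j-1)!}{G^j\ln2}.$$
So $1/\eta_1$ and the ratios $\eta_j/\eta_{j+1}$ are at most $eG$, and $\eta_k\le\frac34G^{-k/2}$.

Expand $|a|$ greedily in $\eta_1,\dots,\eta_k$. Each is used at most $3G$ times, and the remainder is below $\eta_k$. To order the terms, always take one of sign opposite to the current sum if there is one. Otherwise the remaining terms move the sum monotonically to $\tilde a$. ∎

These estimates leave enough slack to carry out the construction with $O(k\log G)$ binary places, rounding the $\eta_j$ upwards.

**Lemma 4.3.** *There is an absolute constant $C_0$ with the following property. Let $k,G$ be as in Lemma 4.2 and let $0<\epsilon<1$. Take a network with at most $G$ vertices per layer, $E$ edges, and coefficients bounded in absolute value by a positive integer $\Omega$, where*
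$$20E^2\Omega\le\epsilon G^{k/2}.$$
*For every $m\ge(2^kEG)^{C_0}$ there are a binary alignment with $m$ columns and $n=2^\nu\le G^{C_0}$ rows, integers $W\in[\sqrt m,m]$ and $1\le S\le\epsilon G^{k/2}$, and a segmentation $U(\xi)$ for each path $\xi$, such that the following hold for $\lambda\in[1,2]$ and $c=\lambda2^{-W}/\nu$.*

(i) *$|SF_c(U(\xi))-C_\lambda(\xi)-K(\lambda)|\le\epsilon$, where $K(\lambda)$ does not depend on $\xi$.*

(ii) *Every segmentation $U$ not of the form $U(\xi)$ has $F_c(U)\ge\min F_c+1$.*

(iii) *For each edge $e$ there is a position $u_e$ such that $u_e\in U(\xi)$ if and only if $\xi$ uses $e$.*

*The alignment, $W$ and the $u_e$ can be computed in time polynomial in $m$.*

*Proof.* We break the network into elementary operations and represent each move by a block of length close to $W$. The penalty supplies the slopes and forbids some of the unwanted moves. The likelihood supplies the intercepts and forbids the rest. The number of rows is fixed in part 4 and depends only on $G$.

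**1. Elementary operations.** Add $\Omega$ to every $b_e$, which changes all path costs by the same amount. Let $S$ be the least power of two with $S\ge5E\Omega$. Then $\sum_e(|a_e|+2b_e)\le S\le10E\Omega$. Write $b_e/S$ as a sum of distinct powers $2^{-i}$ with $1\le i\le\log S$, and approximate $a_e/S$ by Lemma 4.2.

Consider a particle moving along $w=2G+1$ parallel tracks, which occupy slots $1,\dots,w$. One track is the *shuttle*. The others form two banks of $G$ tracks, for the vertices of the even and of the odd layers. There are three operations.

- A *swap* at $v_0$ makes the tracks in slots $v_0$ and $v_0+1$ change places, carrying the particle along.
- A *junction* at $v_0$ lets a particle in either of these two slots go to either of them.
- A *toll* at $v_0$ charges a particle in slot $v_0$ a fixed amount $\pm\phi(g)$ or a variable amount $\lambda2^{-i}$.

In all other cases the particle stays in its slot. These are the *legal* moves. After an operation we may *close* some slots, meaning that the particle cannot be there at that moment. Initially only the slot of the source is open, and at the end only that of the sink.

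Process the edges layer by layer. For an edge $e$:

1. Use swaps to bring the shuttle next to the track of the tail of $e$, and make a junction.
2. Put on the shuttle the tolls that make up $b_e/S$ and the approximation of $a_e/S$, the latter in the order of Lemma 4.2.
3. Bring the shuttle next to the track of the head of $e$, make a junction, and close the slot of the shuttle.

After the last edge leaving a layer, also close the bank of that layer. A particle must then board the shuttle exactly once per layer. So the legal trajectories correspond one-to-one to the paths.

Put $\Lambda=9\phi(2G)$. Any run of consecutive legal moves, wherever it starts, pays fixed tolls totalling at least $-\Lambda$. Indeed, complete edges contribute at least $-1$ together. Each of the at most two incomplete edges contributes at least $-4\phi(2G)$.

**2. Positions.** Divide each operation into two *steps*. The first performs the operation, and in the second the only legal move is to stay. Closed slots are removed after the second step. Append one last step with a single legal move. Let $T$ be the number of steps, and put
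$$D=n+T+kG,\qquad Y=10D(w+T).$$

After $j$ steps, each open slot is represented by a position $jW+\text{offset}$, which we call *permitted*. The offsets are as follows.

- Before an operation, slot $v$ has offset $o+8Dv$. Initially $o$ is chosen so that the source has offset 0.
- Between the two steps, slot $v$ has offset $o+8Dv-3D$, with two exceptions. In a swap or junction at $v_0$, slot $v_0+1$ has offset $o+8Dv_0-D$. In a toll $\lambda2^{-i}$ at $v_0$, slot $v_0$ has offset $o+8Dv_0-i$.
- After the operation, $o$ is lowered by $10D$ for a swap or junction, and by $4D$ for a toll.

The last step lowers the offset by an integer in $[D,D+T)$. Choose this integer and $W$ so that the final position is $m$.

All offsets are less than $Y$ in absolute value. Both $T$ and $Y$ are at most $(2^kEG)^{O(1)}$. For $C_0$ large we therefore have $W\ge2n\nu Y$, and $\sqrt m\le W\le m$ follows.

Put $\gamma(v)=v-\mathbf 1\{v>v_0\}$ in the first step of a swap or junction at $v_0$, and $\gamma(v)=v$ in the other steps. Call a move $v\to v'$ *upward* if $\gamma(v')>\gamma(v)$. The offsets give three facts.

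- **(P1)** The permitted positions after a given step increase with the slot and are at least $D\ge\nu$ apart.
- **(P2)** An upward move spans a block of length at least $W+D$.
- **(P3)** A legal move spans a block of length at most $W-D$, unless it pays $\lambda2^{-i}$. In that case the length is $W-i$.

To check (P2) and (P3), subtract $W$ from the lengths. In a swap or junction, legal moves give $-D,-3D,-9D$ or $-11D$ in the first step and $-D$ or $-7D$ in the second, while upward moves give at least $D$. In a toll, legal moves give $-3D$ or $-i$ in the first step and $-D$ or $i-4D$ in the second, while upward moves give at least $4D$.

**3. Rows.** For $0<j<T$, let *window* $j$ be the positions from $jW-Y$ to $jW+Y$. Windows $0$ and $T$ are $\{0\}$ and $\{m\}$. *Zone* $j$ consists of the columns between windows $j-1$ and $j$.

Start with the alignment whose entry in row $i\in\{0,\dots,n-1\}$ and column $x$ is bit number $x\bmod\nu$ of $i$. Any $\nu$ consecutive columns identify the row, so $-Q(I)=n\min(|I|,\nu)$.

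A *bundle* of step $j$ consists of $g$ rows and an interval $(q,q']$, with $q$ in window $j-1$ and $q'$ in window $j$. On this interval we overwrite all its rows with the first of them. Bundles of the same step use disjoint rows. Odd and even steps draw their rows from two disjoint pools, with $n_0$ rows in total. When $g=2$ we use rows $i$ and $n-1-i$, which originally differ in every column.

Changing one row changes $Q(I)$ by at most $\nu+2$. So every interval satisfies
$$-Q(I)\ge n\min(|I|,\nu)-n_0(\nu+2).\tag{4.3}$$

If $I=(x,x']$ contains $\nu$ consecutive columns of zone $j$, then two rows can agree on $I$ only if they are in the same bundle of step $j$. Thus
$$-Q(I)=n\nu-R(I),$$
where the *reward* $R(I)\in[0,n_0\nu]$ is a sum over these bundles. Each bundle contributes $\sum\phi(\text{size})$ over its classes of equal rows. This contribution has the following properties.

- It lies in $[0,\phi(g)]$ and equals $\phi(g)$ if $I\subset(q,q']$.
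- It vanishes if $x\le q-\nu$ or $x'\ge q'+\nu$. When $g=2$ it vanishes as soon as $I\not\subset(q,q']$.
- It cannot increase when $I$ grows, and it is unchanged when columns of zone $j$ are added to $I$.

**4. Prices.** Let $V=(x_0,\dots,x_T)$ have $x_j$ in window $j$, and let $R(V)$ be the total reward of its $T$ blocks.

A bundle of step $j$ that starts at the left end of window $j-1$ and ends at $q$ adds $\phi(g)\mathbf 1\{x_j>q\}$ to $-R(V)$, up to a constant. A bundle of step $j+1$ that starts at $q$ and ends at the right end of window $j+1$ adds $-\phi(g)\mathbf 1\{x_j\ge q\}$. These formulas are exact when $g=2$. By (P1), they are also exact for any $g$ when $q$ and $x_j$ are permitted.

Since $\phi(2)=2$, we can thus add to $-R(V)$, up to a constant, any function of $x_j$ with even integer values. On permitted positions we can also add $\pm\phi(g)$ times the indicator of one position. Finally, a bundle of two rows on $(q,q'-1]$ adds
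$$2\cdot\mathbf 1\{x_{j-1}\ge q\}\mathbf 1\{x_j\ge q'\}-2\cdot\mathbf 1\{x_{j-1}\ge q\}.$$

Put $\Gamma=2\Lambda+4$, an even integer. For a move $v\to v'$ in step $j<T$, define the price
$$h_j=2\Gamma\,(\gamma(v)-\gamma(v')).$$
In the first step of a fixed toll $a$ at $v_0$, add $a\mathbf 1\{v'=v_0\}$. In the first step of a swap at $v_0$, add
$$\Gamma\,\big[\,1-\chi-\chi'+2\chi\chi'-\mathbf 1\{v\notin\{v_0,v_0+1\}\}\,\big],\qquad \chi=\mathbf 1\{v>v_0\},\quad\chi'=\mathbf 1\{v'>v_0\}.$$
Put $h_T=0$. The price of a legal move is the fixed toll it pays, if any, and zero otherwise. An illegal move that is not upward has price at least $\Gamma$.

By the formulas above, each $h_j$ is realized on permitted positions, up to a constant, by bundles with $G^{O(1)}$ rows. The same bundles extend $h_j$ to all pairs $(x_{j-1},x_j)$ in the two windows. The extension satisfies $|h_j|\le\rho_0$ for an integer $\rho_0=G^{O(1)}$ depending only on $G$.

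Now add further bundles that charge $2(\rho_0+\Gamma)$ for each $x_j$ that is not permitted. This function has at most $2w$ jumps in each window, so it also needs only $G^{O(1)}$ rows per step. For a constant $K_0$ we obtain
$$-R(V)=K_0+\sum_jh_j(x_{j-1},x_j)+2(\rho_0+\Gamma)\,\#\{j:x_j\text{ is not permitted}\}.\tag{4.4}$$

Rows are reused from step to step, so we may take $n_0=G^{O(1)}$. Put $\rho=n_0(\nu+2)+\rho_0+\Gamma$, and let $n=2^\nu$ be the least power of two with $n\ge24\rho$. Then $n=G^{O(1)}$, and no column is constant.

**5. Legal trajectories.** Let $U(\xi)$ be the set of positions visited by the trajectory of $\xi$, other than $0$ and $m$. For (iii), let $u_e$ be the position of the shuttle after the first junction of $e$.

A block of length $W+\ell$ has penalty $\lambda(2^\ell-2^{-W})$. By (P3), this differs by at most $2\cdot2^{-D}$ from the variable toll paid in a legal move, taken as zero if there is none. With the shifted slopes $b_e$, equation (4.4) gives
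$$\big|F_c(U(\xi))-n\nu T-K_0-C_\lambda(\xi)/S\big|\le EG^{-k/2}+2T2^{-D}\le\epsilon/S .$$
This proves (i). It also shows that
$$\min F_c\le n\nu T+K_0+2.\tag{4.5}$$

**6. Other segmentations.** Halving a block of length at least $W+D$ costs at most $n\nu$ in likelihood and saves at least $2^{D-1}\ge n\nu+1$ in penalty. So in proving (ii) we may assume that all blocks of $U$ are shorter than $W+D$.

Call a block *short* if its length is below $7W/8$, and *long* otherwise. Let $s$ be the number of short blocks, and put
$$Z=\sum_{I\in\mathcal B(U)}n\min(|I|,\nu)-n\nu T.$$
Each block satisfies
$$n\min(|I|,\nu)\ge\frac{n\nu|I|}{W+D}+\frac n2\,\mathbf 1\{I\text{ is short}\}.$$
Summing, and using $T(W+D)-m\le2Y\le W/(n\nu)$, gives $Z\ge sn/2-1$. Since $Z$ is a multiple of $n$, there are two cases. Either $Z=0$, $s=0$ and $U$ has exactly $T$ blocks, or $Z\ge n$ and $s\le3Z/n$.

We compare $U$ with a sequence $V$ as in part 4. Count $0$ and $m$ as cuts, and put $x_0=0$ and $x_T=m$. For $0<j<T$, if $U$ has exactly one cut within $W/4$ of $jW$, let $x_j$ be the point of window $j$ nearest to that cut. Otherwise put $x_j=jW+Y$. The ends of these windows are not permitted, so every permitted $x_j$ is a cut of $U$.

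A long block $I$ contains $\nu$ consecutive columns of some zone $j$. If $R(I)>0$, then $I$ lies between $(j-1)W-Y-\nu$ and $jW+Y+\nu$. Its ends are then within $W/4$ of $(j-1)W$ and $jW$, and there is at most one such block for each $j$.

If another cut is within $W/4$ of one of these two points, then $I$ is adjacent to a short block. This happens for at most $2s$ long blocks. Otherwise $(x_{j-1},x_j]$ is obtained from $I$ by removing columns and adding columns of zone $j$, so its reward is at least $R(I)$. Using (4.3) for the short blocks and dropping the penalty, we find
$$F_c(U)\ge n\nu T+Z-3\rho s-R(V).\tag{4.6}$$

Let $\iota$ be the number of steps of $V$ that are not legal moves between permitted positions. In (4.4), share each charge for a non-permitted position equally between its two adjacent steps. Each of the $\iota$ steps then contributes at least $\Gamma$, unless it is an upward move between permitted positions.

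Such an upward move contributes at least $-\rho_0\ge\Gamma-\rho$. By (P2), its ends are cuts of $U$ at distance between $W+D$ and $W+2Y$, so there is a short block between them. Hence there are at most $s$ such moves.

The remaining steps form at most $\iota+1$ legal runs, and each run contributes at least $-\Lambda$. Combining (4.4), (4.5) and (4.6) gives
$$F_c(U)-\min F_c\ge Z-4\rho s+\iota(\Gamma-\Lambda)-\Lambda-2 .$$

If $Z\ge n$, then $4\rho s\le Z/2$, and the right side is at least $n/2-\Lambda-2\ge1$. If $Z=0$ and $\iota\ge1$, it is at least $\Gamma-2\Lambda-2=2$. If $Z=\iota=0$, then $V$ is a legal trajectory and its positions are all the cuts of $U$, so $U=U(\xi)$ for some $\xi$. This proves (ii). Every part of the construction is explicit and takes time polynomial in $m$. ∎

In the proofs below, Lemma 4.3 is applied to networks with at most $B^4$ vertices per layer and $E\le2^kB^6$ edges. We take
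$$\Omega=B^{6k},\qquad\epsilon=\frac1{4B},\qquad G=B^{46}.\tag{4.7}$$
Its hypothesis holds because $20E^2\Omega/\epsilon\le B^{23k}$. So, for an absolute constant $C_1\ge1$, we need at most $B^{C_1}$ rows and may use any $m\ge(2^kB)^{C_1}$.

*Proof of Theorem 2.3.* (a) Let $\mathcal L_\ell$ be the largest number of pieces of $f_{r,s}$ over $s-r\le\ell$, so that $\mathcal L_1=1$. For an interval of length $\ell\ge2$, the minimum in (3.1) has at most $\ell^2/2$ terms. Each is concave with at most $2\mathcal L_{\lfloor\ell/2\rfloor}$ pieces.

A concave piecewise linear function is the minimum of its lines. So a minimum of such functions has no more pieces than they have in total. Therefore $\mathcal L_\ell\le\ell^2\mathcal L_{\lfloor\ell/2\rfloor}$, and induction gives $\log\mathcal L_\ell\le\log^2\ell+\log\ell$.

For the second bound, note that $2^{-Q(I)}=n^n/\prod N(a_I)^{N(a_I)}$. This number involves only primes up to $n$, each with an exponent of absolute value at most $n\log n$. So the intercept of $F_c(U)$ takes at most $(2mn\log n+1)^{\pi(n)}$ values. Different pieces on $(0,\infty)$ have different intercepts.

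(b) Let $B$ be the largest power of two with $B^{2C_1}\le n$, and let $k=\lfloor\log m/(2C_1)\rfloor$. Then $(2^kB)^{C_1}\le m$. With $C=4C_1$ and $m$ large, we also have $B\ge\max(k,16)$.

Apply Lemma 4.3 with (4.7) to the network of Lemma 4.1 with $L=1$, and put $c_0=2^{-W}/\nu$. Let $d$ be admissible and $\lambda\in J_d$. By Lemma 4.1(a) and properties (i) and (ii), the segmentation $U(z^d)$ is selected at $c=\lambda c_0$. Every other segmentation is worse by at least
$$\frac{1/B-2\epsilon}{S}\ge G^{-k/2}.\tag{4.8}$$
The $U(z^d)$ are distinct by (iii). Their number is $(B/2-1)^k\ge B^{k/2}=m^{\Omega(\log n)}$. ∎

*Proof of Theorem 2.5.* Take the alignment just constructed, with the bound on the number of rows equal to $m$. Let $n_*\le m$ be its number of rows, and sample from the empirical distribution $P$ of these rows. Since $G$, $B$ and $2^k$ are at most $m$, the margin (4.8) and the lengths of the intervals $J_d$ are at least $2^{-1-\log^2m}$.

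Multiply the criterion for a sample of size $n$ by $n_*/n$. The result is the criterion of the constructed alignment at
$$\lambda(n)=c\,2^Wn_*\frac{\log n}{n},$$
except that the entropies under $P$ are replaced by sample entropies. For large $m$ we have $\lambda(2^W)>2$. For $n\ge2^W$ the sequence $\lambda(n)$ decreases to zero, losing at most a fraction $2^{-W}$ of its value at each step. As $W\ge\sqrt m$, every $J_d$ contains some $\lambda(n_d)$ with $n_d\ge2^W$.

At sample size $n_d$, the expected $\ell_1$ distance between $P$ and the sample distribution is at most $\sqrt{m/n_d}$. By Markov's inequality, the distance exceeds $\delta=2^{-W/4}$ with probability at most $\sqrt m\,2^{-W/4}$.

Two distributions on at most $m$ common points, at $\ell_1$ distance at most $\delta\le1/2$, have entropies within $\delta\log(m/\delta)$ of each other [3, Theorem 17.3.3]. Outside the exceptional event, the rescaled criterion of every segmentation therefore changes by at most $m^32^{-W/4}$. This is less than half the margin for large $m$, so $U(z^d)$ is selected. A union bound over the at most $2^{\log^2m}$ choices of $d$ finishes the proof. ∎

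*Proof of Theorem 3.1.* (a) There are $O(m^2)$ functions in (3.1), each with $m^{O(\log m)}$ pieces. Their sums and lower envelopes are computed by sorting. The position $u$ belongs to a minimizer at $c$ exactly when $f_{0,u}(c)+f_{u,m}(c)=f_{0,m}(c)$, and this can be tested piece by piece.

(b) Take a 3-SAT formula with $\tau$ variables and $L\le8\tau^3$ distinct clauses. Put $k=\lceil\sqrt\tau\rceil+2$ and $B=2^k$, so that $L\le B$ for large $\tau$. Split the variables into $k$ groups of size at most $k-2$. An admissible digit $z$ at height $j$ assigns values to group $j$ through the bits of $z/2$ modulo $2^{k-2}$. Every truth assignment arises from some admissible $d$.

Use the network of Lemma 4.1 with one tree per clause. Add to each vertex one of three states, *waiting*, *satisfied* or *failed*, without changing any cost. The initial state is waiting, and it changes as follows.

- A digit that is not admissible leads to failed, and this state is permanent.
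- An admissible digit that makes the clause of the current tree true turns waiting into satisfied.
- At the end of a tree, waiting becomes failed and satisfied becomes waiting.

After the last tree, send the paths that have not failed through one new vertex and the others through a second. Join both to the sink at no cost, and let $e^*$ be the edge leaving the first. Paths still correspond one-to-one to digit assignments. Apply Lemma 4.3 with (4.7), and put $u=u_{e^*}$ and $c_0=2^{-W}/\nu$.

If the formula is satisfiable, let $d$ encode a satisfying assignment. For $\lambda\in J_d$ the selected segmentation is $U(z^d)$, and it contains $u$.

Conversely, suppose that a minimizer for some $c\in[c_0,2c_0]$ contains $u$. By Lemma 4.3 it is $U(z)$ for a path $z$ that uses $e^*$ and is within $2\epsilon$ of the minimum cost. All digits of $z$ are admissible, so $z=z^d$ by Lemma 4.1(b). Every tree then reads the same truth assignment, and this assignment satisfies every clause.

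The instance has $n\le m=2^{O(\sqrt\tau)}$ and is built in time polynomial in $m$. An algorithm running in time $m^{o(\log m)}$ would thus solve 3-SAT in time $2^{o(\tau)}$.

Finally, suppose each $Q(I)$ is perturbed by at most $G^{-k/2}/(4m)=2^{-O(\log^2m)}$. A perturbed minimizer is still of the form $U(z)$, with $z$ within $3\epsilon<1/B$ of the minimum cost. Both directions of the argument are unchanged, which justifies the comment after the theorem. ∎

*Proof of Theorem 3.2.* On an interval of length $\ell$ the algorithm chooses among $\ell$ affine functions of $c$. Their envelope has at most $\ell-1$ breakpoints. Over all intervals there are at most $\binom{m+1}3$ breakpoints, and between consecutive ones every decision is constant. Counting the breakpoints themselves, there are at most $2\binom{m+1}3+1\le m^3$ outputs. ∎

## 5 Scope of the results

The lower bounds concern the worst case, and the constants in the construction are too large for simulation. They do not say that the path of the Ebola alignment, or of a typical alignment, is long. They show that the guarantee available for ordinary change-point penalties has no polynomial counterpart for this estimator. By Remark 2.4 such a guarantee returns, for binary data, when $c$ is bounded below by an inverse polynomial in $mn$.

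Theorem 2.3 determines the exponent up to a constant factor whenever $n$ is at least a fixed positive power of $m$. With fewer sequences a gap remains. For polylogarithmic $n$ the worst case lies between $m^{\Omega(\log\log m)}$ and $m^{O(\log m)}$. For fixed $n$ it is polynomial in $m$, and we do not know the degree.
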